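# Optimal robustness of conditional independence tests under misspecified regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based conditional independence (CI) tests rely on models for $\mathbb E[X\mid Z]$ and $\mathbb E[Y\mid Z]$. Maia Polo, Sun and Banerjee bounded the errors of several such tests when the models are misspecified. We ask how much misspecification *any* test can tolerate while keeping power against a given alternative. We first show that two of the statistics they study are, when suitably tuned, jointly optimal up to a constant factor. This holds at every alternative whose likelihood ratio against a regular null varies by a factor below $1+1/d$, where $d$ is the smaller of the dimensions of $X$ and $Y$. The threshold cannot be raised. We then find the exact tolerance, including its constant, as the dependence becomes weak. It is attained by a new test that adds a certified part of Jensen's gap to a comparison of losses, and it can exceed the tolerance of the earlier statistics by an arbitrarily large factor. The lower bounds hold for all tests and all sample sizes.

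## 1 Introduction

No CI test for continuous data has both uniform Type-I error control and non-trivial power [2]. Regression-based tests avoid this obstacle by assuming that fitted regressions are accurate. Maia Polo, Sun and Banerjee [1] studied what happens when the fits converge to the wrong functions. Under the null, the bias of the Significance Test of Feature Relevance (STFR) [3] is at most the excess risk of one model. The bias of the Generalized Covariance Measure (GCM) [2] is at most the product of the two models' errors. Their Rao-Blackwellized Predictor Test (RBPT) gains robustness from a negative bias, Jensen's gap, which also makes it conservative.

Those results concern particular statistics. They leave open whether another test, given the same two models, could tolerate much larger errors and still detect the same alternative. Our contributions are:

- We prove that under weak dependence no test tolerates more than a constant multiple of what the STFR, run in both directions, and the weighted GCM tolerate together (Theorem 3.2). We find the best possible threshold for "weak" in terms of $d$ (Theorem 3.3).
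- We introduce the Jensen-Corrected Predictor Test (JCPT), which contains both statistics as special cases, and compute its tolerance (Theorem 4.2). As the dependence becomes weak, no test improves on it by more than a factor $1+o(1)$ (Theorem 4.4).

## 2 Preliminaries

**Testing with misspecified models.** Let $(X,Y,Z)$ take values in $\mathbb R^{d_X}\times\mathbb R^{d_Y}\times\mathbb R^{d_Z}$, and put $d=\min(d_X,d_Y)$. Fix measurable functions $g_1,g_2$, which play the role of the limiting models in [1]. The residuals are
$$U=X-g_1(Z),\qquad V=Y-g_2(Z).$$
Let $\mathcal P$ be the set of laws that have a Lebesgue density and satisfy $|U|,|V|\le1$. We identify $P\in\mathcal P$ with the law of $(U,V,Z)$. The misspecification gaps are $\delta_{1,P}=-\mathbb E_P[U\mid Z]$ and $\delta_{2,P}=-\mathbb E_P[V\mid Z]$. For a *tolerance* $\rho=(\rho_1,\rho_2)\in[0,\infty)^2$, let
$$\mathcal P_0(\rho)=\{P\in\mathcal P:\ X\perp\!\!\!\perp Y\mid Z,\ \ \|\delta_{1,P}\|_2\le\rho_1,\ \ \|\delta_{2,P}\|_2\le\rho_2\}.$$
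A test knows $g_1,g_2,\rho$ and sees $n$ i.i.d. observations. It may randomize or fit further models.

**Definition 2.1.** A test is *$\rho$-valid* at level $\alpha$ if it rejects with probability at most $\alpha$ under every law in $\mathcal P_0(\rho)$. A law $P$ is *detectable at $\rho$* if, for every $\alpha\in(0,1)$, some sequence of $\rho$-valid tests has power tending to one at $P$. It is *hidden at $\rho$* if, for all $n$ and $\alpha$, every $\rho$-valid test has power at most $\alpha$ at $P$.

**Notation.** We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Euclidean, $L^2$ and nuclear norms. For a measure $a$, we put $a(f)=\int f\,da$ and write $fa$ for the measure with density $f$ with respect to $a$. For a probability measure $a$, its mean is $\bar a$, and $\operatorname{Var}_a(f)=a(|f-a(f)|^2)$. The point mass at $u$ is $\mathsf D_u$.

**Related work.** The hardness theorem of Shah and Peters [2] corresponds to $\rho=(1,1)$, and Sutherland [4] studies its pointwise analogue. Our Lemma A.1 adapts the idea in [2] of hiding a latent variable in the fine structure of $Z$. Error bounds for particular tests under model error appear in [1, 5, 6, 7]. Thams and Lundborg [8] shift the threshold of a GCM-type test by a declared tolerance, following omitted-variable analysis [9]. Their analysis also concerns a given statistic.

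The closest lower bounds are the structure-agnostic ones [10, 11], whose random-sign perturbations we use for the covariance term. They give worst-case rates for estimating one functional. To our knowledge, the bounds below are the first to match the achievable tolerance at individual alternatives, over all tests, with a sharp constant.

Jensen's gap can be computed when the law of $X$ given $Z$ is known, as in floodgate [12], or removed by a further regression, as in the projected covariance measure [13]. Both need information beyond $g_1$ and $g_2$. Finally, Lemma A.2 is an analogue of the separable balls of quantum information [14]. The example in Theorem 3.3 draws on ideas about entanglement of cones [15] and noisy incompatible measurements [16].

## 3 Existing regression-based tests are optimal up to a constant

Define
$$r_1=\|\mathbb E_P[U\mid V,Z]\|_2,\qquad r_2=\|\mathbb E_P[V\mid U,Z]\|_2,\qquad c=\mathbb E_P\big\|\mathbb E_P[UV^\top\mid Z]\big\|_*.$$

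With squared loss and predictors $g_2$ and $g_2+\phi$, the STFR averages $|V|^2-|V-\phi(U,Z)|^2$. Its mean is at most $\rho_2^2$ on $\mathcal P_0(\rho)$, and the best $\phi$ gives mean $r_2^2$ under $P$. The roles of $X$ and $Y$ can be exchanged.

The weighted GCM [17] averages $\langle O(Z)U,V\rangle$, where we take $O(Z)$ of operator norm at most one. Its mean is at most $\rho_1\rho_2$ on $\mathcal P_0(\rho)$, and the best weight gives mean $c$ under $P$.

These null bounds are the ones that follow from [1]. Adding them to the critical values and using Hoeffding's inequality, we see that $P$ is detectable at $\rho$ unless
$$r_1\le\rho_1,\qquad r_2\le\rho_2,\qquad c\le\rho_1\rho_2.\tag{1}$$
We prove a converse for alternatives near a reference null $Q$.

**Assumption 3.1.** $Q\in\mathcal P_0(0,0)$, and for some $\sigma>0$ the conditional covariance matrices of $U$ and of $V$ given $Z$ under $Q$ are almost surely at least $\sigma^2I$.

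Call $P$ *$\kappa$-close* to $Q$ if the two laws have the same $Z$-marginal and $s(z)\le dP/dQ\le\kappa s(z)$ for some measurable function $s$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $\kappa<1+1/d$. There is a constant $\Gamma=\Gamma(\kappa,\sigma,d_X,d_Y)$ with the following property. If $P$ is $\kappa$-close to $Q$ and $\rho$ satisfies (1), then $P$ is hidden at $\Gamma\rho$.*

The constant does not depend on $P$, $\rho$, $d_Z$, $n$ or $\alpha$. Thus three numbers determine, up to a constant factor, all tolerances at which such an alternative can be detected. The restriction on $\kappa$ is necessary.

**Theorem 3.3.** *Let $d\ge1$ and $\kappa>1+1/d$. There are dimensions $d_X\ge d_Y=d$, a law $Q$ satisfying Assumption 3.1, and a law $P$ that is $\kappa$-close to $Q$, such that $r_1=r_2=c=0$ and $P$ is detectable at a tolerance with $\rho_1,\rho_2>0$.*

In this example the STFR and GCM statistics carry no signal even with perfect models. Another test succeeds while allowing both models to be wrong.

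## 4 An optimally robust regression-based test

We now find the exact tolerance. Under the null, let $a$ and $b$ be the laws of $U$ and $V$ given $Z=z$. Then
$$\mathbb E\big[|V|^2-|V-\phi|^2\mid Z=z\big]=|\bar b|^2-|\bar b-a(\phi)|^2-\operatorname{Var}_a(\phi).\tag{2}$$
The average of the last variance is the Jensen's gap of [1]. Adding it to the statistic would preserve validity, but it is unknown. We do know that $\bar a$ is small on average, and this can force $a$ to be spread out.

**Definition 4.1.** A *certificate* for a bounded predictor $\phi(u,z)\in\mathbb R^{d_Y}$ is a bounded measurable function $\chi(u,z)$ together with a number $\lambda\ge0$ such that
$$a(\chi(\cdot,z))\le\operatorname{Var}_a(\phi(\cdot,z))+\lambda|\bar a|^2$$
for every $z$ and every probability measure $a$ on the unit ball.

> **Algorithm 1 (JCPT).**
>
> *Input:* the test sample, $\rho$, $\alpha$, and a predictor $\phi$ with certificate $(\chi,\lambda)$, chosen independently of the test sample.
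>
> 1. Compute $T_i=|V_i|^2-|V_i-\phi(U_i,Z_i)|^2+\chi(U_i,Z_i)$.
> 2. Let $H>0$ be the length of an interval containing all possible values of $T_i$.
> 3. Reject if $\ \frac1n\sum_iT_i>\rho_2^2+\lambda\rho_1^2+H\sqrt{\log(1/\alpha)/(2n)}$.

The choice $\chi=0$, $\lambda=0$ gives the STFR statistic. The choice $\phi=\sqrt\lambda\,O(z)u$, $\chi=|\phi|^2$ gives a multiple of the weighted GCM statistic.

The tolerance of the JCPT is described by
$$N_P(\rho_1)=\inf\Big\{\|K\|_2:\ \ \mathbb E[K\mid U,Z]=\mathbb E_P[V\mid U,Z],\ \ \|\mathbb E[U\mid K,Z]\|_2\le\rho_1\Big\}.\tag{3}$$
The infimum is over random vectors $K\in\mathbb R^{d_Y}$ defined jointly with $(U,Z)\sim P_{UZ}$, with $\inf\emptyset=\infty$. One can read $K$ as an error in the model for $Y$ that explains the predictive value of $X$, without implying a large error in the model for $X$. Define $N'_P(\rho_2)$ by exchanging $U$ and $V$.

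Every feasible $K$ satisfies
$$r_2\le\|K\|_2,\qquad c\le\rho_1\|K\|_2.\tag{4}$$
The first bound is Jensen's inequality. The second follows from $\mathbb E_P[UV^\top\mid Z]=\mathbb E\big[\mathbb E[U\mid K,Z]K^\top\mid Z\big]$ and the Cauchy–Schwarz inequality.

**Theorem 4.2.** *For $P\in\mathcal P$, let $\Omega_P=\mathbb E_PT_1-\rho_2^2-\lambda\rho_1^2$.*

1. *The JCPT is $\rho$-valid for every $n$. Its power at $P$ tends to one if $\Omega_P>0$.*
2. *Some predictor and certificate give $\Omega_P>0$ if and only if $\rho_2<N_P(\rho_1)$.*
3. *A single sequence of $\rho$-valid tests, not depending on $P$, has power tending to one at every $P$ with $\rho_2<N_P(\rho_1)$ or $\rho_1<N'_P(\rho_2)$.*

The matching lower bound holds in every bounded direction of dependence.

**Assumption 4.3.** $P_t=(1+th)Q$ for $t\in(0,1]$, where $|h|\le1$ and $\mathbb E_Q[h\mid U,Z]=\mathbb E_Q[h\mid V,Z]=0$.

**Theorem 4.4.** *Suppose Assumptions 3.1 and 4.3 hold, and let $\varepsilon>0$. There is $t_0=t_0(Q,h,\varepsilon)>0$ such that the following holds for all $t\le t_0$ and all $\rho$. If*
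$$\rho_2\ge N_{P_t}(\rho_1)\qquad\text{and}\qquad\rho_1\ge N'_{P_t}(\rho_2),$$
*then $P_t$ is hidden at $(1+\varepsilon)\rho$.*

So either a JCPT detects $P_t$ at tolerance $\rho$, or no test has power above its level at tolerance $(1+\varepsilon)\rho$, however large the sample. The statement is uniform in $\rho$. It covers two nearly correct models as well as the case where one model has an error of constant size.

We end this section with three observations.

**Choosing a certificate.** For any bounded continuous function $\theta(k,z)\in\mathbb R^{d_X}$ and any $\lambda\ge0$, set
$$\chi(u,z)=\inf_k\Big\{|\phi(u,z)-k|^2+\lambda\big(|u|^2-|u-\theta(k,z)|^2\big)\Big\}.$$
Taking $k=a(\phi)$ and integrating against $a$ shows that $(\chi,\lambda)$ is a certificate. Hence $\phi$, $\theta$ and $\lambda$ can be trained in any way on a separate sample without affecting validity.

**Sample size.** Fix $\rho_1$ and $\beta<N_{P_1}(\rho_1)$, and choose $(\phi,\chi,\lambda)$ with $\Omega_{P_1}>0$ at tolerance $(\rho_1,\beta)$. At tolerance $(\rho_1,t\beta)$, the triple $(t\phi,t^2\chi,t^2\lambda)$ has $\Omega_{P_t}=t^2\Omega_{P_1}$ and $H=O(t)$. Its power tends to one as soon as $nt^2\to\infty$, which is the parametric rate.

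**Models that are wrong under the alternative.** Suppose $P$ has zero gaps, and $\tilde P\in\mathcal P$ is obtained by subtracting functions $\delta_1(Z),\delta_2(Z)$ from its residuals. Put $\tilde\rho_j^2=\rho_j^2+\|\delta_j\|_2^2$. Replacing $K$ by $K-\delta_2(Z)$ in (3) gives $N_{\tilde P}(\tilde\rho_1)^2=N_P(\rho_1)^2+\|\delta_2\|_2^2$. The same translation raises the costs defined in Appendix A.1 by exactly $\|\delta_j\|_2^2$. Our conclusions for $P$ at $\rho$ therefore hold for $\tilde P$ at $\tilde\rho$.

## 5 Examples

Write $m=\mathbb E_P[V\mid U,Z]$.

**When the STFR attains $N_P$.** If $\rho_1\ge\|\mathbb E[U\mid m,Z]\|_2$, then $K=m$ is feasible in (3), so $N_P(\rho_1)=r_2$. This holds for every $\rho_1$ when $U$ is conditionally symmetric about zero and $m$ is even in $u$.

**When the GCM attains $N_P$.** Let $U,V$ be centered scalars, jointly independent of $Z$, with $c>0$. Let $0<\rho_1\le c/\sup|m|$. Given $U$, take $K=\pm c/\rho_1$ with probabilities $(1\pm\rho_1m/c)/2$. Then $\mathbb E[K\mid U,Z]=m$ and $|\mathbb E[U\mid K,Z]|=\rho_1$. By (4), $N_P(\rho_1)=c/\rho_1$.

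**When the correction gains an arbitrarily large factor.** Let $0<p\le1/4$ and $s=3p/(2-2p)\le2p$. Under $Q$, let $U,V,Z$ be independent, with $V$ and $Z$ uniform on $[-1,1]$ and
$$U\sim p\,\mathrm{Unif}[1/2,1]+(1-p)\,\mathrm{Unif}[-s,0].$$
Let $f$ equal $1$ on $[5/8,7/8]$, $-1$ on the rest of $[1/2,1]$, and $0$ elsewhere. Then $U$, $f(U)$ and $Uf(U)$ all have mean zero. For $h=f(u)v$, the law $P_t$ has $r_1=c=0$ and $r_2=t\sqrt p/3$.

Since $|f(U)|\le2(U+s)$, every feasible $K$ satisfies
$$tp/3=\mathbb E[f(U)K]\le2(\rho_1+s)\|K\|_2.$$
At $\rho_1=p$ this gives $N_{P_t}(p)\ge t/18$. The GCM has no signal, and the STFR stops detecting $P_t$ at $\rho_2=t\sqrt p/3$. The JCPT tolerates at least $1/(6\sqrt p)$ times as much. In particular, the constant in Theorem 3.2 must depend on $\sigma$.

## 6 Conclusion

Below the threshold $1+1/d$, the tolerances implied by the STFR and GCM bounds of [1] can be improved by at most a constant factor. As the dependence weakens, all of the possible improvement comes from recovering part of Jensen's gap, and (3) measures it exactly.

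**Limitations and future work.** We assume bounded residuals and require uniform validity. The sharp constant is asymptotic in $t$ along a fixed direction. The lower bounds do not cover tests that assume more than regression accuracy, such as additive noise or the model for the full law of $X$ given $Z$ that the RBPT uses. Theorem 3.3 uses a large $d_X$, so the threshold for a prescribed pair of dimensions may exceed $1+1/d$. We have not studied how to find near-optimal certificates efficiently.

## References

1. F. Maia Polo, Y. Sun, M. Banerjee. Conditional independence testing under misspecified inductive biases. *NeurIPS*, 2023.
2. R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.
3. B. Dai, X. Shen, W. Pan. Significance tests of feature relevance for a black-box learner. *IEEE TNNLS*, 2022.
4. D. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
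5. T. Berrett, Y. Wang, R. Barber, R. Samworth. The conditional permutation test for independence while controlling for confounders. *JRSS B*, 2020.
6. Z. He, R. Pogodin, Y. Li, N. Deka, A. Gretton, D. Sutherland. On the hardness of conditional independence testing in practice. arXiv:2512.14000.
7. A. Reyero-Lobo, M. Meziu, S. Arias, P. Grünwald. Sequential conditional independence testing with machine learning models. arXiv:2610.11388.
8. N. Thams, A. Lundborg. Embedding-bias in conditional independence testing. arXiv:2610.11584.
9. C. Cinelli, C. Hazlett. Making sense of sensitivity: extending omitted variable bias. *JRSS B*, 2020.
10. S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
11. J. Jin, L. Mackey, V. Syrgkanis. It's hard to be normal: the impact of noise on structure-agnostic estimation. *NeurIPS*, 2025.
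12. L. Zhang, L. Janson. Floodgate: inference for model-free variable importance. arXiv:2007.01283.
13. A. Lundborg, I. Kim, R. Shah, R. Samworth. The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.*, 2024.
14. L. Gurvits, H. Barnum. Largest separable balls around the maximally mixed bipartite quantum state. *Phys. Rev. A*, 2002.
15. G. Aubrun, L. Lami, C. Palazuelos, M. Plávala. Entangleability of cones. *Geom. Funct. Anal.*, 2021.
16. T. Heinosaari, T. Miyadera, M. Ziman. An invitation to quantum incompatibility. *J. Phys. A*, 2016.
17. C. Scheidegger, J. Hörrmann, P. Bühlmann. The weighted generalised covariance measure. *JMLR*, 2022.

## Appendix A. Technical proofs

### A.1 Decompositions into product measures

We regard $Z$ as taking values in the compact space $[-\infty,\infty]^{d_Z}$. Probability measures on the closed unit balls carry the weak topology, in which they form compact metric spaces.

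A finite measure $R$ on triples $(u,v,z)$ has *cost at most* $(s_1,s_2)$ if
$$R=\int a\otimes b\otimes\mathsf D_z\,d\pi(a,b,z),\qquad\int|\bar a|^2d\pi\le s_1,\qquad\int|\bar b|^2d\pi\le s_2,$$
where $\pi$ is a finite measure and $a,b$ are probability measures on the unit balls. Cost bounds add when measures are added. A product of finite nonnegative measures is put in this form by normalizing its factors.

**Lemma A.1.** *If $P\in\mathcal P$ has cost at most $(\rho_1^2,\rho_2^2)$, then $P$ is hidden at $\rho$.*

*Proof.* Replace $(U,V)$ by $(1-\eta)(U,V)+\eta(U',V')$, where $U',V'$ are independent of everything else and uniform on the unit balls. The resulting law $P^\eta$ converges to $P$ in total variation as $\eta\to0$, because translations and dilations act continuously on $L^1$. It has a decomposition whose factors have densities and whose cost is at most $(1-\eta)^2(\rho_1^2,\rho_2^2)$. Disintegrating over $z$, write these factors as measurable functions $(a_{z,\xi},b_{z,\xi})$ of $z\sim P_Z$ and an independent uniform variable $\xi$.

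Partition the range of $Z$ into $J$ cells of probability $1/J$, and draw independent uniform variables $\xi_1,\dots,\xi_J$. Define $P_\xi$ by drawing $Z\sim P_Z$ and, when $Z$ is in cell $i$, drawing $(U,V)\sim a_{Z,\xi_i}\otimes b_{Z,\xi_i}$. This law belongs to $\mathcal P$ and satisfies conditional independence.

Its squared gap $\|\delta_{j,P_\xi}\|_2^2$ is a sum of $J$ independent terms in $[0,1/J]$, with mean at most $(1-\eta)^2\rho_j^2$. If $\rho_j=0$, it vanishes almost surely. Otherwise, by Chebyshev's inequality, it exceeds $\rho_j^2$ with probability tending to zero as $J\to\infty$.

The average of $P_\xi^n$ over $\xi$ coincides with $(P^\eta)^n$ on the event that $Z_1,\dots,Z_n$ lie in distinct cells. That event has probability at least $1-n^2/J$. A $\rho$-valid test therefore has power at most $\alpha+o(1)$ at $P^\eta$. Let $J\to\infty$ and then $\eta\to0$. ∎

Under Assumption 3.1, let $\mu=\mu_z$ and $\nu=\nu_z$ be the conditional laws of $U$ and $V$ under $Q$, with covariance matrices $\Sigma_1,\Sigma_2$. We usually suppress $z$, and we identify a nonnegative function $q$ with the measure $qQ$. Put
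$$L=\sigma^{-2}\ge1,\qquad\psi_1(u)=\Sigma_1^{-1}u,\qquad\psi_2(v)=\Sigma_2^{-1}v.$$
Then $|\psi_j|\le L$. For $|x|\le1/L$, the measure $(1+\langle x,\psi_1\rangle)\mu$ is a probability measure with mean $x$.

For bounded $q(u,v)$, define
$$M_1q(v)=\int uq\,d\mu,\quad M_2q(u)=\int vq\,d\nu,\quad\Pi_1q=\langle\psi_1,M_1q\rangle,\quad\Pi_2q=\langle M_2q,\psi_2\rangle.$$
The maps $\Pi_1,\Pi_2$ are commuting orthogonal projections in $L^2(\mu\otimes\nu)$, and they act on vector-valued functions coordinatewise. For scalar $q$,
$$\sup|\Pi_jq|\le L\sup|q|,\qquad M_j\Pi_j=M_j,\qquad \Pi_1\Pi_2q=\psi_1^\top C_q\psi_2,$$
where $C_q=\iint uv^\top q\,d\mu\,d\nu$. Call $q$ *balanced* if $M_1q=0$ and $M_2q=0$.

**Lemma A.2.** *If $q$ is bounded and balanced, and $s(z)\le q\le(1+1/d)s(z)$ with $s\ge0$, then $q$ has cost $(0,0)$.*

*Proof.* The measures $\pi$ of bounded mass supported on $\{\bar a=0,\ \bar b=0\}$ form a compact set. Hence the measures of cost $(0,0)$ form a weakly closed convex cone. By the separation theorem, this cone contains integrals of its members. It therefore suffices to treat one $z$, and we may assume $s=1$ and $d=d_Y$.

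Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the linear functions of $v$ in $L^1(\nu)$, and extend the functionals by the Hahn–Banach theorem. We obtain a basis $e_1,\dots,e_d$ of linear functions with $\nu(|e_j|)=1$, and functions $|e_j^*|\le1$ with $\nu(e_ie_j^*)=\mathbf 1\{i=j\}$. For $|w|\le1$, put
$$a_w=(q(\cdot,w)-1)\mu,\qquad b_w=\mathsf D_w+\sum_j\big(|e_j(w)|-e_j(w)e_j^*\big)\nu.$$
Both measures are nonnegative. Both have first moment zero, since $M_1q=0$ and $b_w(e_i)=e_i(w)-e_i(w)=0$.

Because $M_2q=0$, the measure $\int a_w\otimes b_w\,\nu(dw)$ has density $q-1+\gamma(u)$, where
$$\gamma(u)=\int(q(u,w)-1)\sum_j|e_j(w)|\,\nu(dw)\in[0,1].$$
What remains of $q$ is the nonnegative product $((1-\gamma)\mu)\otimes\nu$. Its factors also have first moment zero, again because $M_1q=0$. ∎

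We use two further constructions. The first is the family
$$\mathsf a_w=\frac{\mathsf D_w+(L-\langle w,\psi_1\rangle)\mu}{1+L},\qquad|w|\le1,$$
of probability measures with mean zero. For bounded $f$, direct integration gives
$$(1+L)\int f(w)\,\mathsf a_w\,\mu(dw)=\big(f-\Pi_1f+L\mu(f)\big)\mu.\tag{5}$$
Define $\mathsf b_w$ in the same way from $\nu$.

For the second, let $C$ be a $d_X\times d_Y$ matrix. Put $A_1=(CC^\top)^{1/4}$ and $A_2=C^\top A_1^+$, where $+$ denotes the pseudoinverse. Let $\zeta$ be uniform on $\{\pm1\}^{d_X}$. The singular value decomposition gives
$$\mathbb E[(A_1\zeta)(A_2\zeta)^\top]=C,\qquad\mathbb E|A_j\zeta|^2=\|C\|_*,\qquad|A_j\zeta|^2\le d_X\|C\|_*.\tag{6}$$

### A.2 STFR and GCM

In the next lemma, $z$ is fixed.

**Lemma A.3.** *Let $0<\tau\le1$, and let $q$ take values in an interval $[s_-,s_+]$ of length at most $3$. Suppose $C_q=0$ and $R:=\|M_1q\|_{L^2(\nu)}\le\tau^2$. Then $q=q'+q''$, where*

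- *$q''\ge0$ has cost at most $(3R^2/\tau,\,0)$;*
- *$M_1q'=0$ and $M_2q'=M_2q$;*
- *$s_--14L^2\tau\le q'\le s_++14L^2\tau$.*

*Proof.* Let $G=\{v:|M_1q(v)|>\tau\}$, so that $\nu(G)\le\tau^2$. Define $f=q-s_-$ for $v\in G$, and $f=\Pi_1q$ otherwise. Then
$$M_1f=M_1q,\qquad f\ge-L\tau,\qquad\sup_u\nu(|f|)\le4L\tau,\qquad s_--L\tau\le q-f\le s_++L\tau.$$
Consider the two nonnegative measures
$$(1+L)\int\big((f(\cdot,w)+2L\tau)\mu\big)\otimes\mathsf b_w\,\nu(dw)\qquad\text{and}\qquad\big((5L^2\tau-L\nu(f))\mu\big)\otimes\nu.$$
All their $v$-factors are probability measures with mean zero. In the first measure, the $u$-factor has mass at least $L\tau$ and first moment $M_1q(w)$. Its first cost is thus at most $(1+L)R^2/(L\tau)\le2R^2/\tau$. In the second, the $u$-factor has mass at least $L^2\tau$ and first moment of norm at most $LR$. Its first cost is at most $R^2/\tau$.

By (5), the sum of the two measures has density
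$$q''=(I-\Pi_2)f+(2L+7L^2)\tau.$$
Hence $M_2q''=0$. Since $C_f=C_q=0$, we also have $M_1q''=M_1f-C_f\psi_2=M_1q$. The bounds on $q'=q-q''$ follow from $|\Pi_2f|\le4L^2\tau$. ∎

**Proof of Theorem 3.2.** Let $p=dP/dQ$. It integrates to one at each $z$, so $1/2\le s\le1$ and $1/2\le p\le2$. Put
$$R_1=\|M_1p\|_{L^2(\nu)},\qquad R_2=\|M_2p\|_{L^2(\mu)},\qquad c_z=\|C_p\|_*\le\min(R_1,R_2).$$
Since $\mathbb E_P[U\mid V,Z]=M_1p/\mu(p)$, and likewise for $V$, we have $\mathbb ER_j^2\le2r_j^2$. Also $\mathbb Ec_Z=c$.

Set $\vartheta=\rho_1/\rho_2$ if $\rho_1\rho_2>0$. Otherwise $c=0$, and we set $\vartheta=1$. We construct at each $z$ a decomposition of cost at most a constant times
$$\big(R_1^2+\vartheta c_z,\ \ R_2^2+c_z/\vartheta\big).\tag{7}$$
By (1), the average of (7) is at most $3(\rho_1^2,\rho_2^2)$, so Lemma A.1 will finish the proof. Let $\tau>0$ be a small constant depending only on $\kappa,\sigma,d_X,d_Y$.

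If $R_2>\tau^2$, use the decomposition $\int(p(\cdot,w)\mu)\otimes\mathsf D_w\,\nu(dw)$. Its cost is at most $(2R_1^2,1)\le(2R_1^2,R_2^2/\tau^4)$. The case $R_1>\tau^2$ is symmetric. Assume from now on that $R_1,R_2\le\tau^2$.

*Step 1: the covariance.* We decompose the density $\tau+\Pi_1\Pi_2p$. If $c_z=0$, it has cost zero. Otherwise put $\ell=d_XL^2c_z/\tau$, which is at most one for small $\tau$. Let $\omega$ be the point of $[\ell,1/\ell]$ nearest to $\vartheta$. Apply (6) to $C_p$ and set
$$x=\sqrt{\omega/\tau}\,A_1\zeta,\qquad y=A_2\zeta/\sqrt{\omega\tau}.$$
Then $|x|,|y|\le1/L$, and
$$\tau+\Pi_1\Pi_2p=\tau\,\mathbb E_\zeta\big[(1+\langle x,\psi_1\rangle)(1+\langle y,\psi_2\rangle)\big].$$
This decomposition costs $(\omega c_z,c_z/\omega)$. We have $\omega\le\vartheta+\ell$ and $1/\omega\le1/\vartheta+\ell$, while $\ell c_z\le d_XL^2\min(R_1,R_2)^2/\tau$. The cost is therefore at most a constant times (7).

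*Step 2: the conditional means.* Let $q=p-\tau-\Pi_1\Pi_2p$, so that $C_q=0$. The functions $M_1q=(I-\Pi_2)M_1p$ and $M_2q=(I-\Pi_1)M_2p$ have $L^2$ norms at most $R_1$ and $R_2$. Apply Lemma A.3 to $q$, and then apply it to the remainder $q'$ with $u$ and $v$ exchanged. This removes two measures of total cost at most $(3R_1^2/\tau,\,3R_2^2/\tau)$.

*Step 3: the remainder.* What is left is balanced and takes values in $[s-30L^2\tau,\ \kappa s+30L^2\tau]$. Since $s\ge1/2$ and $\kappa<1+1/d$, for small $\tau$ these endpoints are positive and their ratio is at most $1+1/d$. By Lemma A.2, the remainder has cost zero.

All the pieces removed are explicit measurable functions of $z$, so they can be integrated over $z$. ∎

**Proof of Theorem 3.3.** Choose an integer $k\ge2$ with $1+\kappa(k-1)>k(1+1/d)$, and write $[k]=\{1,\dots,k\}$. Draw labels $x\in[k]^{d+1}$ and $(j,y)\in[d+1]\times[k]$ with probability proportional to $\kappa$ if $x_j\ne y$, and to $1$ otherwise. Both labels have uniform marginals. The event $\{x_j\ne y\}$ has probability
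$$w_1=1-\frac1{1+\kappa(k-1)}\ >\ w_0:=1-\frac d{(d+1)k}.$$
Put $\gamma=(w_1-w_0)/2$.

*Embedding the labels.* Identify $\mathbb R^{d_X}$ with the functions on $[k]^{d+1}$. Let $\Phi(x)$ be half the projection of the indicator of $x$ onto the orthogonal complement of the additive functions $\sum_if_i(x_i)$. A label law $a$ has $a(\Phi)=0$ exactly when its mass function is additive.

Let $\Psi(1),\dots,\Psi(d+1)\in\mathbb R^d$ be the vertices of a centered regular simplex, each of norm $1/2$. A law $b$ of $(j,y)$ has $b(\Psi)=0$ exactly when $j$ is uniform.

*A bound for independent labels.* Suppose $a(\Phi)=0$ and $b(\Psi)=0$. A nonnegative additive function can be written with nonnegative summands, because the minima of its summands have a nonnegative sum. So $a$ is a mixture of laws that fix one coordinate $x_i$ and leave the others uniform. For each such law, $j\ne i$ has probability $d/(d+1)$, and then $x_j=y$ has probability $1/k$. Thus $(a\otimes b)(x_j\ne y)\le w_0$. By compactness, there is $\eta\in(0,1/2)$ such that
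$$|a(\Phi)|,\,|b(\Psi)|\le2\eta\quad\Longrightarrow\quad(a\otimes b)(x_j\ne y)\le w_0+\gamma.\tag{8}$$

*The alternative.* Give each label a spherical shell of outer radius at most $\eta$, centered at $\Phi(x)$ or at $\Psi(j)$. Choose the shells of distinct labels to be disjoint, using different radii when centers coincide. Given the labels, draw $U$ and $V$ independently and uniformly from their shells. Let $Z$ be independent and uniform on $[0,1]$. Call this law $P$, and let $Q$ be the product of its three marginals.

Given $(j,y)$, the mass function of $x$ depends only on $x_j$ and is therefore additive. Given $x$, the index $j$ is uniform. Hence $\mathbb E_P[U\mid V,Z]=0$ and $\mathbb E_P[V\mid U,Z]=0$, so $r_1=r_2=c=0$. The law $Q$ satisfies Assumption 3.1, and $dP/dQ$ takes two values with ratio $\kappa$.

*The test.* Read the labels from the shells, assigning fixed labels to points outside them. Let $E$ be the event that $U$ or $V$ lies outside its shells, and put
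$$T=\mathbf 1\{x_j\ne y\}-(2/\eta)\mathbf 1_E.$$
Consider a null law with conditional factors $a,b$, and put $o=(a\otimes b)(E)$. The induced label laws satisfy $|a(\Phi)|\le|\bar a|+\eta+2o$ and $|b(\Psi)|\le|\bar b|+\eta+2o$. If $|\bar a|+|\bar b|+2o\le\eta$, apply (8). Otherwise bound the probability of $\{x_j\ne y\}$ by one. In both cases,
$$\mathbb E[T\mid Z]\le w_0+\gamma+(|\bar a|+|\bar b|)/\eta.$$
For $\rho_1=\rho_2=\gamma\eta/4$, every null mean is thus at most $w_1-\gamma/2$, whereas $\mathbb E_PT=w_1$. Hoeffding's inequality gives valid tests with power tending to one. ∎

### A.3 JCPT

**Proof of Theorem 4.2.** *Part 1.* By (2) and Definition 4.1, every null satisfies $\mathbb E[T_1\mid Z]\le|\bar b|^2+\lambda|\bar a|^2$. Both claims follow from Hoeffding's inequality.

*Part 2.* Let $m=\mathbb E_P[V\mid U,Z]$. If $K$ is feasible in (3), then $\mathbb E_PT_1=\mathbb E[2\langle K,\phi\rangle-|\phi|^2+\chi]$. Conditioning on $(K,Z)$ and arguing as in (2) bounds this by $\|K\|_2^2+\lambda\rho_1^2$. Hence $\Omega_P>0$ implies $\rho_2<N_P(\rho_1)$.

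For the converse, consider the probability measures $\pi$ on triples $(a,k,z)$, with $k\in\mathbb R^{d_Y}$, that satisfy
$$\int|\bar a|^2d\pi\le\rho_1^2,\qquad\int|k|^2d\pi\le\rho_2^2.$$
They form a convex, weakly compact set on which $k$ is uniformly integrable. The map
$$\pi\mapsto\Big(\int a\otimes\mathsf D_z\,d\pi,\ \int k\,(a\otimes\mathsf D_z)\,d\pi\Big)$$
is therefore continuous on this set. Its image $\mathcal R(\rho)$ is convex and weak-$*$ compact. Compactness also gives $\mathcal R(\rho)=\bigcap_{s>0}\mathcal R(\rho_1+s,\rho_2+s)$.

The pair $(P_{UZ},mP_{UZ})$ lies in $\mathcal R(\rho)$ exactly when some feasible $K$ has $\|K\|_2\le\rho_2$. In one direction, take $a$ to be the law of $U$ given $(K,Z)$. In the other, draw $(a,K,Z)\sim\pi$ and $U\sim a$, and use Jensen's inequality. It follows that the infimum in (3) is attained when finite, and that the nonincreasing function $N_P$ is right-continuous.

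Now suppose $\rho_2<N_P(\rho_1)$. Then the pair lies outside $\mathcal R(\rho')$ for some $\rho'$ with $\rho'_1>\rho_1$ and $\rho'_2>\rho_2$. The separation theorem gives continuous functions $\phi,\xi$ such that
$$\mathbb E_P[2\langle m,\phi\rangle+\xi]>\sup_\pi\int F\,d\pi,\qquad F(a,k,z)=2\langle k,a(\phi)\rangle+a(\xi),$$
where $\pi$ obeys the constraints for $\rho'$. A point mass with $\bar a=0$ and $k=0$ satisfies both constraints strictly. By Lagrange duality under Slater's condition, there are $\lambda_1,\lambda_2\ge0$ and $s_0\in\mathbb R$ such that the supremum equals $\lambda_1\rho_1'^2+\lambda_2\rho_2'^2+s_0$ and
$$F(a,k,z)\le\lambda_1|\bar a|^2+\lambda_2|k|^2+s_0\quad\text{for all }a,k,z.$$
Increase $\lambda_2$ slightly, so that it is positive and the strict inequality persists. Subtract $s_0$ from $\xi$, divide $\phi$ and $\xi$ by $\lambda_2$, and put $\lambda=\lambda_1/\lambda_2$. Taking $k=a(\phi)$ now gives $|a(\phi)|^2+a(\xi)\le\lambda|\bar a|^2$. Thus $\chi=\xi+|\phi|^2$ and $\lambda$ form a certificate, and
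$$\mathbb E_PT_1=\mathbb E_P[2\langle m,\phi\rangle+\xi]>\lambda\rho_1^2+\rho_2^2.$$

*Part 3.* The triples $(\phi,\chi,\lambda)$ found above have continuous $\phi$ and $\chi$. The set of all certified triples of this kind is separable in the uniform norm, and $\Omega_P$ is continuous on it. Take a countable dense subset for each of the two directions and enumerate their union. Run the $i$th test at level $2^{-i}\alpha$, and reject if any of them rejects. ∎

For Theorem 4.4 we use the following form of the feasible points of (3). A *scheme* for a function $f(u,z)\in\mathbb R^{d_Y}$ is a random triple $(a,K,Z)$, where $a$ is a probability measure, such that
$$Z\sim Q_Z,\qquad\mathbb E[a\mid Z]=\mu,\qquad\mathbb E[Ka\mid Z]=f\mu.$$
Its cost is $(\mathbb E|\bar a|^2,\mathbb E|K|^2)$. Schemes for functions of $(v,z)$ are defined symmetrically.

Schemes for $f$ and $f'$, with costs $(s_1,s_2)$ and $(s_1',s_2')$, can be *mixed with weight* $w\in(0,1)$. Use the first with probability $1-w$ and the second with probability $w$, dividing $K$ by the corresponding probability. The result is a scheme for $f+f'$ of cost
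$$\Big((1-w)s_1+ws_1',\ \ \frac{s_2}{1-w}+\frac{s_2'}w\Big).\tag{9}$$

Put $m=M_2h$, $m'=M_1h$ and $C=C_h$. Write $N$, $N'$ and $c$ for the quantities associated with $P_1$. Then $N_{P_t}=tN$ and $N'_{P_t}=tN'$. By the preceding proof, $N(\rho_1)^2$ is the least second cost of a scheme for $m$ whose first cost is at most $\rho_1^2$.

We need three explicit schemes. In the first two, $f$ is bounded and $W\sim\mu$ given $Z$.

- **(S1)** $a=\mathsf D_W$ and $K=f(W)$ give a scheme for $f$ of cost at most $(1,\|f\|_2^2)$.
- **(S2)** If $\Pi_1f=0$, then by (5), $a=\mathsf a_W$ and $K=(1+L)f(W)-L\mu(f)$ give a scheme for $f$. Its cost is at most $(0,(1+L)^2\|f\|_2^2)$.
- **(S3)** Let $0<s\le1/(L\sqrt{d_X})$. By (6) and $\|C\|_*\le1$, the choices $a=(1+s\langle A_1\zeta,\psi_1\rangle)\mu$ and $K=A_2\zeta/s$ give a scheme for $C^\top\psi_1=\Pi_1m$. Its cost is $(s^2c,\,c/s^2)$.

**Lemma A.4.** *If $N(\rho_1)<\infty$ and $\eta>0$, there is a scheme for $m$ with bounded $K$ and cost at most $(1+\eta)(\rho_1^2,N(\rho_1)^2)$.*

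*Proof.* If $N(\rho_1)=0$, then $m=0$, and we take $a=\mu$ and $K=0$. Otherwise, take an optimal scheme and replace $K$ by $K\mathbf 1\{|K|\le\tau\}$. This is a scheme for a bounded function $m_\tau$. The difference $f=m-m_\tau$ is bounded, and $\|f\|_2\le\|K\mathbf 1\{|K|>\tau\}\|_2\to0$ as $\tau\to\infty$.

If $\rho_1>0$, mix with (S1) for $f$. If $\rho_1=0$, then $\bar a=0$ almost surely, so
$$\int fu^\top d\mu=\mathbb E[K\mathbf 1\{|K|>\tau\}\bar a^\top\mid Z]=0,$$
and we mix with (S2) instead. In (9), choose $w$ small and then $\tau$ large. ∎

**Lemma A.5.** *Let $(a,K,Z)$ be a scheme for $m$ of cost $(s_1,s_2)$. Let $(b,K',Z)$ be a scheme for $(I-\Pi_2)m'$ with $\bar b=0$ and $\mathbb E|K'|^2=s'$. Suppose $\eta\in(0,1)$ and, almost surely,*
$$tL\max(|K|,|K'|)\le\eta(1-\eta)^2,\qquad t(1+L)^2\le\frac\eta{2d+1}.$$
*Then $P_t$ has cost at most $\big(s_1+t^2s'(1-\eta)^{-3},\ \ t^2s_2(1-\eta)^{-3}\big)$.*

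*Proof.* Run the two schemes independently given $Z$. With $\gamma=t(1-\eta)^{-2}$, define
$$\tilde a=(1-\eta)a+(\eta+\gamma\langle K',\psi_1\rangle)\mu,\qquad\tilde b=(1-\eta)b+(\eta+\gamma\langle K,\psi_2\rangle)\nu.$$
By the first hypothesis, these are probability measures. Their means are $(1-\eta)\bar a+\gamma K'$ and $\gamma K$.

Assumption 4.3 gives $\mathbb E[K\mid Z]=0$ and $\mathbb E[K'\mid Z]=0$. Hence the measure $(1-\eta)\,\mathbb E[\tilde a\otimes\tilde b\otimes\mathsf D_Z]$ has at most the stated cost. Expanding the product shows that its density is
$$1-\eta+t\,\Pi_2h+t\,\Pi_1(I-\Pi_2)h.$$
Subtracting this from $1+th$ leaves $\eta+t(I-\Pi_1)(I-\Pi_2)h$. That function is balanced and, by the second hypothesis, lies within $\eta/(2d+1)$ of $\eta$. The ratio of its upper and lower bounds is $(2d+2)/(2d)=1+1/d$, so it has cost zero by Lemma A.2. ∎

**Proof of Theorem 4.4.** Suppose the claim fails. Then there is a sequence $t\to0$, with tolerances $\rho=\rho(t)$ satisfying $\rho_2\ge tN(\rho_1)$ and $\rho_1\ge tN'(\rho_2)$, along which $P_t$ is not hidden at $(1+\varepsilon)\rho$. Fix $\eta\in(0,1)$ with
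$$(1+\eta)^3(1-\eta)^{-3}<(1+\varepsilon)^2.$$
We show that along a subsequence $P_t$ eventually has cost at most $(1+\varepsilon)^2(\rho_1^2,\rho_2^2)$, which contradicts Lemma A.1. After passing to a subsequence and possibly exchanging $U$ and $V$, one of two cases holds.

*Case 1: $\rho_1/t\to\infty$.* Here we use only $\rho_2\ge tN(\rho_1)$. Since $N$ is constant on $[1,\infty)$, we may replace $\rho_1$ by $\min(\rho_1,1)$ and assume $\rho_1\to\rho_\infty\in[0,1]$. We find schemes for $m$ such that $t\sup|K|\to0$ and the cost is eventually at most $(1+\eta)^3(\rho_1^2,N(\rho_1)^2)$.

- If $\rho_\infty>0$, apply Lemma A.4 at $\rho_+=\sqrt{1+\eta}\,\rho_\infty$. Eventually $N(\rho_+)\le N(\rho_1)<\infty$ and $\rho_+^2\le(1+\eta)^2\rho_1^2$.
- If $\rho_\infty=0$ and $c=0$, then $N(0)<\infty$ by (S2), and $N(\rho_1)\to N(0)$ by right-continuity. Apply Lemma A.4 at $0$.
- If $\rho_\infty=0$ and $c>0$, take (S3) with $s=\rho_1/\sqrt c$. Mix it with (S2) for $(I-\Pi_1)m$, using weight $\eta/(1+\eta)$. The cost is at most $(\rho_1^2,\ (1+\eta)c^2/\rho_1^2+O(1))$, and $\sup|K|=O(1/\rho_1)$. This suffices, because $N(\rho_1)\ge c/\rho_1\to\infty$ by (4).

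For $(I-\Pi_2)m'$, use the symmetric version of (S2). Its $K'$ is bounded, so $t^2s'=o(\rho_1^2)$. Lemma A.5 applies for small $t$ and gives cost at most
$$\big(((1+\eta)^3+o(1))\rho_1^2,\ \ (1+\eta)^3(1-\eta)^{-3}\rho_2^2\big),$$
as required.

*Case 2: $\rho_1/t$ and $\rho_2/t$ are bounded.* By (4), $c\le\rho_1N(\rho_1)\le\rho_1\rho_2/t\to0$. Hence $c=0$, so $\Pi_1m=0$ and $\Pi_2m'=0$. By (S2), both $N(0)$ and $N'(0)$ are finite. Apply Lemma A.4 at tolerance zero to $m$ and to $m'$. For small $t$, Lemma A.5 gives cost at most
$$(1+\eta)(1-\eta)^{-3}\,t^2\big(N'(0)^2,\ N(0)^2\big).$$
Since $\rho_1,\rho_2\to0$, right-continuity shows that eventually $t^2N'(0)^2\le(1+\eta)\rho_1^2$ and $t^2N(0)^2\le(1+\eta)\rho_2^2$. The cost is again at most $(1+\varepsilon)^2(\rho_1^2,\rho_2^2)$. ∎
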